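# Non-asymptotic Convergence Bounds for Donaldson's Algorithm, the Complex Counterpart of Semi-discrete Entropic Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donaldson's algorithm approximates the solution of the complex Monge–Ampère equation $\mathrm{MA}(\varphi)=\nu$ on an $n$-dimensional projective manifold using sections of degree $k$. For toric data it is Sinkhorn's algorithm for a semi-discrete entropic transport problem with $\varepsilon=1/k$. We prove non-asymptotic bounds without any symmetry assumption. If $\nu$ has a Hölder continuous potential, for instance an $L^p$ density with $p>1$, then $O(k\log^2k)$ exact iterations give an error $O(k^{-1}\log k)$ in energy and $O(k^{-1/(n+1)}\log^2k)$ in uniform norm modulo constants. The energy rate is optimal in this class up to the logarithm. For the canonical measure of a Calabi–Yau manifold, the constants depend only on the dimension, the degree, a Skoda exponent and a bound on the density. Along a one-parameter algebraic degeneration $(X_t)$ they grow at most like $|\log|t||$. The degree needed to approximate the rescaled Ricci-flat potential therefore stays bounded, even when the metric collapses.

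## 1 INTRODUCTION

Yau's theorem (Yau, 1978) provides a Kähler metric with prescribed volume form $\nu$, and in particular a Ricci-flat metric on every Calabi–Yau manifold. These metrics are almost never explicit. A standard way to approximate them, widely used in physics (Douglas et al., 2008), is due to Donaldson (2009). One fixes a degree $k$ and iterates a simple map on the Hermitian forms on the space of sections of degree $k$. Its fixed point is called *balanced*.

When the manifold and the measure are toric, this iteration is Sinkhorn's algorithm for semi-discrete entropic optimal transport. The regularization is $\varepsilon=1/k$ and the target has about $k^n$ atoms (Remark 2.1; see also Berman, 2020). For semi-discrete transport, Delalande (2022) replaced asymptotic statements on the potentials by non-asymptotic ones, combining a strong convexity estimate with a bound on the effect of regularization. His constants deteriorate with the number of atoms. Strong convexity later gave sharp rates for Sinkhorn's algorithm (Chizat, Delalande and Vaškevičius, 2024). We ask for a theory of this kind on general projective manifolds, where the dual vector becomes a Hermitian matrix whose size grows as $\varepsilon\to0$.

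The existing results on balanced metrics are asymptotic. For smooth positive $\nu$ on a fixed manifold, they converge smoothly to Yau's solution (Wang, 2005; Keller, 2009). In that setting the iteration has a Kähler–Ricci flow as a scaling limit (Berman, 2013), and its linearization contracts at rate $1-\Theta(1/k)$ (Ioos et al., 2020). These results use the Bergman kernel expansion, which needs a metric that is regular at scale $k^{-1/2}$. For measures of finite energy, Berman, Boucksom, Guedj and Zeriahi (2013) proved convergence by a variational argument, without a rate or a uniform estimate. One-sided comparisons between the energy and its degree-$k$ version appear there and in Berman and Freixas i Montplet (2014). Hisamoto (2026) obtains $O(1/k)$ estimates for Bergman approximations, with constants depending on the manifold. Balanced potentials at large complex structure limits are studied in arXiv:2612.10751.

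We treat two situations where the expansion is unavailable: rough measures and degenerating Calabi–Yau manifolds. A single theorem covers both. To our knowledge, it gives the first uniform convergence result for balanced potentials of $L^p$ densities, the first rate that is uniform along a degeneration, and the first global iteration bound in these settings. The results concern potentials. We do not prove convergence of the metric tensors, and we do not claim that the exponent in uniform norm is optimal.

Section 2 states the results. Section 3 reduces the energy and iteration bounds to two estimates, proved in Sections 4 and 5. Section 6 proves the uniform bound, and Section 7 gives an explicit lower bound. The Appendix contains the geometric lemmas and the proofs of the corollaries.

## 2 CONVERGENCE BOUNDS FOR DONALDSON'S ALGORITHM

### 2.1 Balanced Potentials

Let $X\subset\mathbb P^M$ be a connected projective manifold of dimension $n\ge1$ and degree $d$, not contained in a hyperplane. Let $L=\mathcal O(1)|_X$, with its Fubini–Study norm $|\cdot|$ and curvature form $\omega$, so that $\int_X\omega^n=d$. Put $dd^c=\frac{i}{2\pi}\partial\bar\partial$. A *potential* is a continuous function $u$ with $\omega_u:=\omega+dd^cu\ge0$. Its Monge–Ampère measure is $\mathrm{MA}(u)=\omega_u^n/d$. We measure errors by the oscillation $\operatorname{osc}=\sup-\inf$ and by the energy

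$$I(u,v)=\int(u-v)\,(\mathrm{MA}(v)-\mathrm{MA}(u))=\frac1d\sum_{q=0}^{n-1}\int d(u-v)\wedge d^c(u-v)\wedge\omega_u^q\wedge\omega_v^{n-1-q}.$$

Let $V_m=H^0(X,mL)$ and $N_m=\dim V_m$. Fix $k\ge1$ and write $N=N_k$. Let $\nu$ be a probability measure that does not charge hypersurfaces. For a continuous function $u$, and for a positive Hermitian form $H$ on $V_k$ with orthonormal basis $(s_i)$, define

$$\|s\|^2_{\mathrm{Hilb}(u)}=\int|s|^2e^{-ku}\,d\nu,\qquad \mathrm{FS}(H)=\frac1k\log\Big(\frac1N\sum_{i=1}^N|s_i|^2\Big).$$

Donaldson's map is $T=\mathrm{FS}\circ\mathrm{Hilb}$. It is order preserving and commutes with the addition of constants. By the Cauchy–Schwarz inequality and the definitions,

$$|s|^2\le Ne^{k\,\mathrm{FS}(H)}\|s\|_H^2,\qquad \int e^{k(Tu-u)}\,d\nu=1.\tag{1}$$

The algorithm is

$$u_0=0,\qquad H_{j+1}=\mathrm{Hilb}(u_j),\qquad u_{j+1}=\mathrm{FS}(H_{j+1}).$$

A potential $u_*$ is *balanced* if $Tu_*=u_*$.

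**Remark 2.1** (Toric case). Suppose that $X$ is toric and that $\omega,\nu$ are torus invariant. Let $\rho$ be the law of $x=(\log|z_1|^2,\dots,\log|z_n|^2)$ under $\nu$. The monomials of $V_k$ are indexed by the points $y_1,\dots,y_N$ of $k^{-1}\mathbb Z^n$ in the moment polytope. If $H$ is diagonal with entries $e^{k\psi_i}$, then up to a fixed function

$$\mathrm{FS}(H)=\varepsilon\log\sum_i e^{(\langle x,y_i\rangle-\psi_i)/\varepsilon},\qquad\varepsilon=1/k.$$

This is the $(c,\varepsilon)$-transform of $\psi$. The balanced condition is the optimality condition for entropic transport from $\rho$ to the uniform measure on the $y_i$. The equation $\mathrm{MA}(\varphi)=\nu$ describes Brenier's map from $\rho$ to the uniform measure on the polytope.

### 2.2 Error Bounds for the Potentials

**Assumption 1.** There are a number $\Lambda\ge1$, an integer $c\ge0$, and a smooth positive volume form $dV$ of mass one with $\mathrm{Ric}(dV)\ge-c\,\omega$, such that the following hold.

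(i) $\int e^{-u/\Lambda}\,d\nu\le2$ for every $\omega$-plurisubharmonic $u$ with $\sup u=0$.

(ii) If $\mathrm{MA}(\varphi)=\nu$, then $\int|s|^2e^{-m\varphi}\,d\nu\le N_m^{\Lambda}\int|s|^2e^{-m\varphi}\,dV$ for all $m\ge1$ and $s\in V_m$.

Condition (i) is a Skoda inequality. It implies that $\mathrm{MA}(\varphi)=\nu$ has a unique solution among potentials with $\sup\varphi=0$ (Kołodziej, 1998), and that

$$\operatorname{osc}\varphi\le C_n\Lambda.\tag{2}$$

Estimate (2) is the uniform estimate of Di Nezza, Guedj and Guenancia (2023), or Theorem A of Guedj and Lu (2021), applied to $\omega/\Lambda$. Under (i), a balanced potential exists for every $k$ (Donaldson, 2009; Berman et al., 2013). Condition (ii) is automatic when $\nu=dV$. Set

$$\ell=\log\big(4d(k+1)^n\big),\qquad h=\log^+\sup_X\frac{dV}{\omega^n}.$$

**Theorem 2.1.** *Under Assumption 1, there is a constant $C$, depending only on $n$ and $c$, with the following property. Let $k\ge1$, and let $u$ be a balanced potential or an iterate $u_j$ with $j\ge Ck\Lambda\ell^2$. Then*

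$$I(u,\varphi)\le C\,\frac{\Lambda\ell}{k},\qquad \mathrm{Var}_\nu(u-\varphi)\le C\,\frac{\Lambda^2\ell}{k},\tag{3}$$

$$\operatorname{osc}(u-\varphi)\le C\,\frac{\Lambda\ell^2}{k^{1/(n+1)}}+\frac hk.\tag{4}$$

**Remark 2.2** (Constants). No bound on the sectional curvature or injectivity radius of $\omega$ or $\omega_\varphi$ is used. The degree $d$ enters only through its logarithm. The iteration count assumes that the integrals defining $T$ are evaluated exactly.

The first consequence concerns rough measures on a fixed manifold.

**Corollary 2.2.** *Let $\nu=\mathrm{MA}(\varphi)$ with $\varphi$ Hölder continuous. This includes every probability measure with an $L^p$ density, $p>1$. There is $C=C(X,\omega,\nu)$ such that, for $k\ge2$, the balanced potential and all iterates with $j\ge Ck\log^2k$ satisfy*

$$I(u,\varphi)\le C\frac{\log k}{k},\qquad\operatorname{osc}(u-\varphi)\le C\frac{\log^2k}{k^{1/(n+1)}}.$$

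The first rate is optimal up to the logarithm, in every dimension (Section 7).

### 2.3 Degenerating Calabi–Yau Manifolds

Let $S$ be a smooth algebraic curve with a local coordinate $t$ at a point $0$. Consider a smooth algebraic family of connected manifolds $X_t\subset\mathbb P^M$ over $S\setminus\{0\}$, with a nowhere vanishing algebraic relative volume form $\Omega_t$. Let $\nu_t$ be the probability measure proportional to $|\Omega_t|^2$. The solution $\varphi_t$ of $\mathrm{MA}(\varphi_t)=\nu_t$ is the potential of the Ricci-flat metric.

**Corollary 2.3.** *There are $C>0$ and $t_0\in(0,1)$, depending only on the family, such that for all $0<|t|\le t_0$ and all $k\ge2$, the balanced potential on $X_t$ and all iterates with $j\ge Ck\log^2k\,|\log|t||$ satisfy*

$$\frac{I(u,\varphi_t)}{|\log|t||}\le C\frac{\log k}{k},\qquad\frac{\operatorname{osc}(u-\varphi_t)}{|\log|t||}\le C\frac{\log^2k}{k^{1/(n+1)}}.$$

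Division by $|\log|t||$ is the usual normalization for collapsing limits (Li, 2024). No relation between $k$ and $t$ is required.

**Notation.** Until Section 7, the letter $C$ and the symbol $\lesssim$ refer to constants depending only on $n$ and $c$. We put $\Delta=\Lambda\ell/k$ and normalize $\sup u_*=0$. We use the bound $N_m\le d\binom{m+n}{n}$, reproved in Section 5. It gives $4N\le e^\ell$. For the calculus of bounded potentials, including the comparison and domination principles, we refer to Guedj and Zeriahi (2017).

## 3 A GOVERNING INEQUALITY

Define $E$ by $E(0)=0$ and

$$E(u)-E(v)=\frac1{(n+1)d}\sum_{q=0}^n\int(u-v)\,\omega_u^q\wedge\omega_v^{n-q}.$$

The unregularized functional is $\mathcal F(u)=\int u\,d\nu-E(u)$. Integration by parts gives the standard inequality

$$I(u,\varphi)\le(n+1)\big(\mathcal F(u)-\mathcal F(\varphi)\big).\tag{5}$$

In a fixed basis of $V_k$, put $\mathrm{vol}(H)=-\frac1{kN}\log\det H$. The regularized functionals are

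$$\mathcal K(H)=\int\mathrm{FS}(H)\,d\nu-\mathrm{vol}(H),\qquad\mathcal F_k(u)=\int u\,d\nu-\mathrm{vol}(\mathrm{Hilb}(u)).$$

In the toric case, $\mathcal K$ is the semi-dual Kantorovich objective up to a constant. Parts (a) and (b) below are classical.

**Proposition 3.1.** *Write $b_u=e^{k(Tu-u)}$ and $D(u)=\int(b_u-1-\log b_u)\,d\nu=k\int(u-Tu)\,d\nu\ge0$.*

*(a) $\mathcal F_k(\mathrm{FS}(H))\le\mathcal K(H)$ and $\mathcal K(\mathrm{Hilb}(u))=\mathcal F_k(u)-D(u)/k$.*

*(b) $\mathcal F_k$ is convex, with differential $v\mapsto\int v(1-b_u)\,d\nu$ at $u$. The functionals $\mathcal F_k$ and $\mathcal K$ have the same minimum $\mathcal K_*$, attained at $u_*$ and $\mathrm{Hilb}(u_*)$.*

*(c) $-2\Lambda\ell\le u_*\le u_j\le u_*+2\Lambda\ell$ for all $j$.*

*Proof.* The trace of $\mathrm{Hilb}(\mathrm{FS}(H))$ relative to $H$ is $N$, so its relative determinant is at most one. This proves the inequality in (a). The identity follows from the definitions.

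For (b), the determinant of $\mathrm{Hilb}(u)$ in a basis $(s_i)$ is

$$\frac1{N!}\int|\det(s_i(x_q))|^2e^{-k\sum_q u(x_q)}\,d\nu^{\otimes N},$$

which is log-convex in $u$. Differentiating $\log\det$ gives the stated differential. It vanishes at $u_*$, and (a) identifies the two minima.

For (c), Assumption 1(i) gives $\nu(u_*<-\Lambda\ell)\le1/(2N)$. Given $x\in X$, choose a linear form $\zeta$ with $\sup|\zeta|=|\zeta(x)|=1$. With $H=\mathrm{Hilb}(u_*)$, inequality (1) gives

$$\|\zeta^k\|_H^2\le e^{k\Lambda\ell}+\tfrac12\|\zeta^k\|_H^2.$$

Applying (1) at $x$ yields $1\le2Ne^{k\Lambda\ell}e^{ku_*(x)}$, so $u_*\ge-2\Lambda\ell$. Thus $u_*\le u_0\le u_*+2\Lambda\ell$, and $T$ preserves these inequalities. ∎

We need two further estimates. The first says that $\mathcal F$ grows quadratically away from its minimum.

**Theorem 3.2** (Strong convexity). *Under Assumption 1(i), let $u$ be a potential, $w=\pm(u-\varphi)$ and $t\in\mathbb R$. If $\mu=\nu(w>t)\in(0,\frac12]$, then*

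$$\int(w-t)_+^2\,d\nu\lesssim\Lambda\,\mu^{1/n}\log(2/\mu)\,I(u,\varphi).$$

*In particular, $\mathrm{Var}_\nu(u-\varphi)\lesssim\Lambda\,I(u,\varphi)$.*

The second compares the regularized and unregularized optimality gaps.

**Theorem 3.3** (Regularization error). *Under Assumption 1, if $u=\mathrm{FS}(H)$ satisfies $|u|\le2\Lambda\ell$, then*

$$\mathcal F(u)-\mathcal F(\varphi)\le\mathcal K(H)-\mathcal K_*+C\Delta.$$

*Proof of (3).* For $u_*$, combine these theorems with (5).

For the iterates we adapt the argument of Chizat, Delalande and Vaškevičius (2024). Let $g_j=\mathcal F_k(u_j)-\mathcal K_*$. Proposition 3.1 gives

$$g_0\le2\Lambda\ell,\qquad D(u_j)\le k(g_j-g_{j+1}),\qquad\mathcal K(H_{j+1})-\mathcal K_*\le g_j.$$

Fix $j\ge1$, and let $w$ be $u_j-u_*$ minus its $\nu$-mean. Then $|w|\le2\Lambda\ell$. Applying the two theorems to $u_j$ and $u_*$ gives $\int w^2\,d\nu\lesssim\Lambda(g_{j-1}+\Delta)$.

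For $|y|\le\frac12$ and $b>0$, maximizing over $b$ shows that

$$y(1-b)-(b-1-\log b)\le y-\log(1+y)\le y^2.$$

Apply this with $y=w/(C_1\Lambda\ell)$, where $C_1$ is large. By convexity, with $R=C_1k\Lambda\ell$,

$$g_j\le\int w(1-b_{u_j})\,d\nu\le R(g_j-g_{j+1})+\tfrac12g_{j-1}+\Delta.$$

Since $(g_j)$ is nonincreasing, it follows that $\frac12g_{j+1}\le R(g_{j-1}-g_{j+1})+\Delta$. Equivalently,

$$g_{j+1}-2\Delta\le\frac{2R}{2R+1}(g_{j-1}-2\Delta).$$

Hence there is $j_0\lesssim R\log(2k)\lesssim k\Lambda\ell^2$ such that

$$g_j\le\mathcal K(H_j)-\mathcal K_*\le3\Delta\qquad(j\ge j_0).\tag{6}$$

Theorems 3.2 and 3.3 now give (3). ∎

## 4 STRONG CONVEXITY OF $\mathcal F$

In the real setting, strong convexity comes from the Prékopa–Leindler inequality. Here we use an auxiliary Monge–Ampère equation, a method behind the uniform Sobolev inequalities of Guo, Phong, Song and Sturm (2023).

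If $U$ is a Borel set of mass $\mu=\nu(U)>0$, Jensen's inequality shows that $\mathbf 1_U\nu/\mu$ satisfies Assumption 1(i) with constant $\Lambda\log_2(2/\mu)$. By (2), there is a potential $v_U$ with

$$\mathrm{MA}(v_U)=\mathbf 1_U\nu/\mu,\qquad\sup v_U=0,\qquad\operatorname{osc}v_U\lesssim\Lambda\log(2/\mu).\tag{7}$$

*Proof of Theorem 3.2.* Put $U=\{w>t\}$, $g=(w-t)_+$ and $\Theta=\omega_\varphi^{n-1}/d$. Let $f=v_U-\varphi-\inf(v_U-\varphi)$. Then $0\le f\le B$ with $B\lesssim\Lambda\log(2/\mu)$. Both $f$ and $g$ are differences of potentials, so the integrations by parts below are valid.

The mixed Monge–Ampère inequality (Dinew, 2009) gives $\omega_{v_U}\wedge\Theta\ge\mu^{-1/n}\mathbf 1_U\nu$. Therefore

$$dd^cf\wedge\Theta\ge(\mu^{-1/n}-1)\,\nu\ge0\quad\text{on }U.$$

Since $g=w-t$ on the open set $U$ and $g=0$ elsewhere,

$$\int dg\wedge d^cg\wedge\Theta=-\int g\,dd^cw\wedge\Theta=\int dg\wedge d^cw\wedge\Theta.$$

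By Cauchy–Schwarz, this quantity is at most $\int dw\wedge d^cw\wedge\Theta\le I$, where $I=I(u,\varphi)$.

Let $Y=\int g^2\,df\wedge d^cf\wedge\Theta$. Then

$$0\le\int fg^2\,dd^cf\wedge\Theta=-Y-2\int fg\,dg\wedge d^cf\wedge\Theta\le-Y+2B\sqrt{YI},$$

so $Y\le4B^2I$. Consequently,

$$(\mu^{-1/n}-1)\int g^2\,d\nu\le\int g^2\,dd^cf\wedge\Theta\le2\sqrt{YI}\le4BI.$$

This proves the first assertion, because $\mu\le\frac12$. For the variance bound, apply it on both sides of a median. ∎

## 5 BOUNDING THE REGULARIZATION ERROR

To prove Theorem 3.3 we need a substitute for the atoms $y_i$ and the dual vector $\psi$. We use the leading exponents and leading coefficients of sections along a flag, as in the Chebyshev transform of Witt Nyström (2014). Powers of sections pass from degree $k$ to very large degree. The Ohsawa–Takegoshi theorem passes back, with a loss independent of the curvature of $X$. The lemmas of this section are proved in the Appendix.

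**Lemma 5.1.** *There are linear forms $z_0,\dots,z_n$, independent of $k$, with the following properties.*

- *On $X$, we have $e^{-C\ell}\le\sum_q|z_q|^2\le1$.*
- *The intersections $X_q=X\cap\{z_1=\dots=z_q=0\}$ are smooth and transverse. In particular, $X_n=\{x_1,\dots,x_d\}$.*
- *At each $x_i$, we have $|dz_1\wedge\dots\wedge dz_n|^2\ge e^{-C\ell}\,dV$.*

Let $s\in V_m$ be nonzero. Divide it by the largest possible power $z_1^{\alpha_1}$ and restrict the quotient to $X_1$. Repeat with $z_2,\dots,z_n$. The result is a nonzero section on $X_n$. Let $x_i$ be the first point where it does not vanish. We call $(\alpha,i)$ the *index* of $s$, and we call the value at $x_i$ its *leading coefficient* $\mathrm{lc}(s)$.

Order the indices lexicographically. The sections of index at least $a$, together with $0$, form a subspace, and the successive quotients have dimension at most one. Thus the set $\Gamma_m$ of indices that occur has $N_m$ elements. Negative powers of $L$ have no nonzero sections on $X_0=X,\dots,X_{n-1}$, so

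$$\Gamma_m\subset S_m:=\{(\alpha,i):\alpha\in\mathbb N^n,\ |\alpha|\le m,\ 1\le i\le d\}.$$

This proves $N_m\le d\binom{m+n}{n}$.

For a positive Hermitian form $H$ on $V_m$ and $a\in\Gamma_m$, let $\lambda_H(a)$ be the maximum of $\log|\mathrm{lc}(s)|^2$ over sections of index $a$ with $\|s\|_H\le1$. The Gram–Schmidt process gives

$$\sum_{a\in\Gamma_m}\big(\lambda_H(a)-\lambda_{H'}(a)\big)=\log\frac{\det H'}{\det H}.\tag{8}$$

For a potential $v$, define $\lambda_{m,v}(a)$ in the same way, with the constraint $|s|^2\le e^{mv}$ on $X$.

**Lemma 5.2.** *For every nonzero $s\in V_m$, we have $|\mathrm{lc}(s)|^2\le e^{Cm\ell}\sup|s|^2$.*

Choose $e_i\in V_d$ that is nonzero at $x_i$ and vanishes at the other points of $X_n$. The sections $e_iz^\alpha z_0^{m-d-|\alpha|}$, where $z^\alpha=z_1^{\alpha_1}\cdots z_n^{\alpha_n}$, show that $S_{m-d}\subset\Gamma_m$. Together with Lemma 5.2, they also show that if $|v|\lesssim\Lambda\ell$, then for all sufficiently large $m$,

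$$|\lambda_{m,v}(a)|\lesssim m\Lambda\ell\qquad(a\in S_{m-d}).\tag{9}$$

The sizes of the $e_i$ affect only how large $m$ must be. Set

$$E_m(v)=\frac1{mN_m}\sum_{a\in S_{m-d}}\lambda_{m,v}(a).$$

Let $H_{m,v}$ be the form $\int|s|^2e^{-mv}\,dV$ on $V_m$. Theorem A of Berman and Boucksom (2010) states that, for potentials $v$ and $v'$,

$$\frac1{mN_m}\log\frac{\det H_{m,v'}}{\det H_{m,v}}\longrightarrow E(v)-E(v').$$

By continuity of the weights, these norms differ from the supremum norms by factors $e^{o(m)}$. Also, $\Gamma_m\setminus S_{m-d}$ has $o(N_m)$ elements, and $|\lambda_{m,v}-\lambda_{m,v'}|\le m\sup|v-v'|$. Hence (8) gives

$$E_m(v)-E_m(v')\longrightarrow E(v)-E(v').\tag{10}$$

From now on, put $G=\mathrm{Hilb}(\varphi)$ and $k'=k-c-2n-1$. The next lemma extracts an approximate $p$-th root of a section.

**Lemma 5.3.** *Assume $k'\ge1$, and let $p\ge1$ be an integer. Let $\sigma\in V_{pk'}$ have index $(\beta,i)$ and satisfy $|\sigma|^2\le e^{pk'\varphi}$. Put $\alpha=\lceil\beta/p\rceil$, componentwise. Then $(\alpha,i)\in\Gamma_k$ and*

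$$\lambda_G(\alpha,i)\ge\frac1p\log|\mathrm{lc}(\sigma)|^2-C\Lambda\ell.$$

*Proof of Theorem 3.3.* Let $B=\sup|u-\varphi|\lesssim\Lambda\ell$. Since $\mathcal F(u)-\mathcal F(\varphi)\le2B$, we may assume that $k$ exceeds a large constant. Consider the interior indices

$$A=\{(\alpha,i):\alpha_1,\dots,\alpha_n\ge1,\ |\alpha|\le k'-1,\ 1\le i\le d\}.$$

Lemma 5.3 with $\beta=p\alpha$ and $p\ge d$ shows that $A\subset\Gamma_k$. Therefore

$$d\binom{k'-1}{n}=|A|\le N\le d\binom{k+n}{n},\qquad\frac{|A|}{N}\ge1-\frac Ck.\tag{11}$$

Let $m$ be a large multiple of $k'(k+n)$. A bar will denote the average over $A$.

**Lower bound for $G$.** Take $p=m/k'$. For $(\alpha,i)\in A$ and $\gamma\in\{0,\dots,p-1\}^n$, Lemma 5.3 gives

$$\lambda_{m,\varphi}(p\alpha-\gamma,i)\le p\big(\lambda_G(\alpha,i)+C\Lambda\ell\big).$$

These indices are distinct and belong to $S_{m-d}$. There are $\varrho N_m$ of them, where $\varrho=p^n|A|/N_m\in[1-C/k,1]$. Bounding the remaining terms by (9), we get

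$$E_m(\varphi)\le\frac{\varrho}{k'}\big(\bar\lambda_G+C\Lambda\ell\big)+C\Delta.$$

Since $k'/\varrho=k+O(1)$ and $|E_m(\varphi)|\lesssim\Lambda\ell$, this implies

$$\bar\lambda_G\ge kE_m(\varphi)-C\Lambda\ell.\tag{12}$$

**Upper bound for $H$.** Now take $p=m/(k+n)$. For $(\alpha,i)\in A$, let $s$ attain $\lambda_H(\alpha,i)$. By (1), $|s|^2\le Ne^{ku}$. For $\gamma\in\{0,\dots,p-1\}^n$, the section

$$\sigma=s^pz^\gamma z_0^{np-|\gamma|}\in V_m$$

has index $(p\alpha+\gamma,i)$. It satisfies $|\sigma|^2e^{-mu}\le e^{Cp\Lambda\ell}$ and $|\mathrm{lc}(\sigma)|^2\ge e^{-Cp\ell}|\mathrm{lc}(s)|^{2p}$. Thus

$$\lambda_{m,u}(p\alpha+\gamma,i)\ge p\big(\lambda_H(\alpha,i)-C\Lambda\ell\big).$$

Again these indices are distinct, lie in $S_{m-d}$, and number at least $(1-C/k)N_m$. The same summation gives

$$\bar\lambda_H\le kE_m(u)+C\Lambda\ell.\tag{13}$$

Subtracting (13) from (12) and using (10), we obtain

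$$\bar\lambda_G-\bar\lambda_H\ge k\big(E(\varphi)-E(u)\big)-C\Lambda\ell.\tag{14}$$

**A competitor for $\mathcal K$.** We have no estimate for $\lambda_G$ outside $A$, so we borrow those coefficients from $H$. Define $G'$ through its inverse Gram matrix:

$$(G')^{-1}=G^{-1}+e^{-kB}H^{-1}.$$

Then $G'\le G$ and $G'\le e^{kB}H$, so $\lambda_{G'}\ge\max(\lambda_G,\lambda_H-kB)$. By (8), (11), (14) and $|E(\varphi)-E(u)|\le B$,

$$\mathrm{vol}(G')-\mathrm{vol}(H)\ge E(\varphi)-E(u)-C\Delta.$$

On the other hand, $e^{k\,\mathrm{FS}(G')}=e^{kT\varphi}+e^{k(u-B)}\le e^{kT\varphi}+e^{k\varphi}$. Jensen's inequality and (1) give $\int(\mathrm{FS}(G')-\varphi)\,d\nu\le k^{-1}\log2$. Hence

$$\mathcal K_*\le\mathcal K(G')\le\mathcal K(H)+\mathcal F(\varphi)-\mathcal F(u)+C\Delta.\qquad∎$$

## 6 FROM ENERGY TO UNIFORM BOUNDS

We now prove (4). The upper bound on $u-\varphi$ follows from the comparison principle. The lower bound needs another argument, since we have no Skoda inequality for $\mathrm{MA}(u)$. We will count dimensions in $V_k$ and use the following peak sections, of the kind introduced by Demailly (1992).

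**Lemma 6.1.** *For $x\in X$ and $c+n+1\le m\le k$, there is $s\in V_m$ with*

$$\int|s|^2e^{-m\varphi}\,d\nu\le1,\qquad|s(x)|^2\ge e^{m\varphi(x)-C\Lambda\ell-h}.$$

*Proof of (4).* We treat the iterates. The same proof applies to the constant sequence $u_j=u_*$. By Proposition 3.1(c) and (2), we may assume that $k$ exceeds a large constant. Put $r=k^{-1/(n+1)}$ and take $j\ge j_0$.

**Control of level sets.** Let $w=\pm(u_j-\varphi)$. Suppose that $\nu(w>t)\le\mu$, where $r^n\le\mu\le\frac12$. Theorem 3.2 and (3) give

$$\int(w-t)_+^2\,d\nu\lesssim\Lambda^2\ell^2\mu^{1/n}r^{n+1}\le\Lambda^2\ell^2r^2\mu.\tag{15}$$

By Chebyshev's inequality, raising $t$ by $C\Lambda\ell r$ reduces the mass to at most $\mu/2$. Starting from a median, $O(\ell)$ such steps reduce it to at most $r^n$. At that level, (15) and Cauchy–Schwarz give $\int(w-t)_+\,d\nu\lesssim\Lambda\ell r^{n+1}=\Delta$.

By (3), a median differs from the mean by at most $C\Lambda\sqrt{\ell/k}$. Moreover, the means vary by at most $3\Delta$ over $j\ge j_0$, by (6) and

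$$0\le\int(u_j-u_{j+1})\,d\nu\le g_j-g_{j+1}.$$

We may therefore add a constant to $\varphi$, keeping $|\varphi|\lesssim\Lambda\ell$, so that for $t=C\Lambda\ell^2r$ and all $j\ge j_0$,

$$\nu(u_j>\varphi+t)\le r^n,\qquad\int(\varphi-t-u_j)_+\,d\nu\lesssim\Delta.\tag{16}$$

We keep writing $G=\mathrm{Hilb}(\varphi)$. Lemma 6.1 is unaffected by this shift.

**Upper bound.** Let $U=\{u_j>\varphi+t\}$ and $\mu=\nu(U)$. If $\mu=0$, the domination principle gives $u_j\le\varphi+t$. Otherwise, put $\eta=2\mu^{1/n}\le1$ and

$$\psi=(1-\eta)u_j+\eta(v_U+\inf u_j)-t\le u_j-t.$$

The set $U'=\{\varphi<\psi\}$ is contained in $U$, where $\mathrm{MA}(\psi)\ge\eta^n\mathrm{MA}(v_U)=2^n\nu$. The comparison principle gives $2^n\nu(U')\le\nu(U')$. Thus $\nu(U')=0$, and $\psi\le\varphi$ by the domination principle. By (7),

$$u_j-\varphi\le t+\eta(\operatorname{osc}u_j+\operatorname{osc}v_U)\lesssim t.$$

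**Control on a subspace of small codimension.** Let $\xi_1,\dots,\xi_N$ be the eigenvalues of $H_j$ relative to $G$. Define $H'$ by $(H')^{-1}=H_j^{-1}+e^{-kt}G^{-1}$. Then

$$\mathrm{FS}(H')-u_j\le(\varphi-t-u_j)_++\frac1k\log\big(1+e^{k(T\varphi-\varphi)}\big).$$

By (16), (1) and Jensen's inequality, the right side has $\nu$-integral at most $C\Delta$. Since $\mathcal K(H')\ge\mathcal K(H_j)-3\Delta$ by (6),

$$\frac1{kN}\sum_i\log(1+e^{-kt}\xi_i)=\mathrm{vol}(H')-\mathrm{vol}(H_j)\lesssim\Delta.$$

At most $CN\Delta/t\le Nr^n$ eigenvalues exceed $e^{2kt}$, provided the constant in $t$ is large enough. So there is a subspace $W_j\subset V_k$, of codimension at most $Nr^n$, on which $H_j\le e^{2kt}G$.

**Lower bound.** Inequality (11) holds in every sufficiently large degree. We can therefore choose an integer $l\lesssim rk$ with $l\le k/2$ and $N_l>Nr^n$. Fix $x\in X$, and let $s\in V_{k-l}$ be given by Lemma 6.1.

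By the dimension count, there is $Q_j\in V_l$ with $\sup|Q_j|=1$ and $sQ_j\in W_j$. Since $\|sQ_j\|_G^2\le e^{Cl\Lambda\ell}$, inequality (1) gives

$$|sQ_j|^2e^{-ku_j}\le Ne^{2kt+Cl\Lambda\ell}.$$

Apply Assumption 1(i) to $l^{-1}\log|Q_j|^2$. The set $Z_j=\{|Q_j|^2<e^{-l\Lambda\ell}\}$ has mass at most $1/(2N)$. Since $l\Lambda\ell\lesssim kt$, we have $|s|^2e^{-ku_j}\le e^{Ckt}$ outside $Z_j$.

Choose a linear form $\zeta$ with $\sup|\zeta|=|\zeta(x)|=1$, and put $\tilde s=s\zeta^l\in V_k$. Using (1) on $Z_j$, we get

$$\|\tilde s\|^2_{H_{j+1}}=\int|\tilde s|^2e^{-ku_j}\,d\nu\le e^{Ckt}+\tfrac12\|\tilde s\|^2_{H_j}.$$

Proposition 3.1(c) gives $\|\tilde s\|^2_{H_{j_0}}\le e^{Ck\Lambda\ell}$. Hence $\|\tilde s\|^2_{H_j}\le3e^{Ckt}$ for all $j\ge j_0+Ck\Lambda\ell$. Evaluating (1) at $x$ yields

$$e^{(k-l)\varphi(x)-C\Lambda\ell-h}\le3Ne^{Ckt}e^{ku_j(x)}.$$

Thus $u_j(x)\ge\varphi(x)-Ct-h/k$. Together with the upper bound, this proves (4) and completes the proof of Theorem 2.1. ∎

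## 7 AN EXPLICIT ILLUSTRATION

**Proposition 7.1.** *Let $X=(\mathbb P^1)^n$ in its Segre embedding, and let $\nu$ be the Haar measure of the unit torus. Then $\varphi$ is Lipschitz, and for every $k\ge1$,*

$$I(u_*,\varphi)\ge\frac{n}{2e^2k},\qquad\operatorname{osc}(u_*-\varphi)=\frac{n\log(k+1)}{k}.$$

*Proof.* Take $n=1$ and put $x=\log|z|^2$. Up to constants,

$$\varphi=\max(x,0)-\log(1+e^x),\qquad u_*=\frac1k\log\sum_{q=0}^ke^{qx}-\log(1+e^x).$$

Indeed, the monomials are orthogonal and have equal norms on the unit circle. So $w=u_*-\varphi$ equals $k^{-1}\log\sum_qe^{-q|x|}$ up to a constant, and its oscillation is $k^{-1}\log(k+1)$. For $0<|x|\le1/k$, all weights $e^{-q|x|}$ lie in $[e^{-1},1]$, and hence $|w'(x)|\ge1/(2e)$. Therefore $I(u_*,\varphi)=\int_{\mathbb R}w'^2\,dx\ge1/(2e^2k)$.

On a product, the potentials add and their Monge–Ampère measures are product measures. Both errors are then multiplied by $n$. ∎

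## 8 CONCLUSION

Strong convexity and a bound on the regularization error, the two ingredients of the semi-discrete theory, both have complex counterparts. Under Assumption 1 they control the accuracy of Donaldson's algorithm and its number of iterations. The resulting bounds apply to measures with Hölder potentials and, after the usual rescaling, uniformly along algebraic Calabi–Yau degenerations. For Hölder potentials the energy rate is settled up to a logarithm. In uniform norm, a gap remains between our upper bound and the lower bound $k^{-1}\log k$.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 5.1

By Lelong's volume bound, a small ball of radius $\delta$ centered on $X$ contains a portion of $X$ of volume at least $c_n\delta^{2n}$. So $X$ has a $\delta$-net with at most $C_nd\,\delta^{-2n}$ points.

Choose $n+1$ independent uniform unit linear forms $z_q$. At a given point, $\mathbb P(|z_q|\le2\delta)\le4M\delta^2$. The probability that all of them are at most $2\delta$ at some point of the net is thus at most $C_ndM^{n+1}\delta^2$. This is less than one for $\delta^{-2}=C'_ndM^{n+1}$. Each $|z_q|$ is $1$-Lipschitz for the angular distance, so some choice has $\max_q|z_q|\ge\delta$ on $X$. Divide the forms by $\sqrt{n+1}$. The classical bound $M\le d+n-1$ gives the first property.

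The map $\pi=[z_0:\dots:z_n]$ is finite of degree $d$. If $\omega_0$ is the Fubini–Study form of $\mathbb P^n$, the area formula gives

$$\int_{\mathbb P^n}\sum_{x\in\pi^{-1}(y)}\frac{dV}{\pi^*\omega_0^n}(x)\ \omega_0^n(y)=1.$$

The sum is therefore at most one on a set of positive measure. Unitary changes of $(z_0,\dots,z_n)$ preserve the first property, and almost all of them give the second by Bertini's theorem. Choose one for which $[1:0:\dots:0]$ also lies in this set. At each $x_i$ we then have

$$dV\le\pi^*\omega_0^n=c_n'|z_0|^{-2n}\,|dz_1\wedge\dots\wedge dz_n|^2,$$

and $|z_0(x_i)|^2\ge e^{-C\ell}$. ∎

### A.2 Proof of Lemma 5.2

Put $Z=\max_q|z_q|$. Let $\tau$ be a section of degree $m$ on $X_{q-1}$, divisible by $z_q^\beta$, with $|\tau|\le KZ^m$. We claim that $|\tau/z_q^\beta|\le KZ^{m-\beta}$.

This is clear where $|z_q|=Z$. At any other point, $Z=|z_e|$ for some $e\ne q$. Fix all the ratios $z_i/z_e$ except $z_q/z_e$, and let that ratio range over the closed unit disc. The preimage of this disc under $\pi$ is a compact analytic curve with boundary, on which $Z=|z_e|$. The holomorphic function $\tau/(z_q^\beta z_e^{m-\beta})$ has modulus at most $K$ on the boundary. The maximum principle proves the claim.

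Apply the claim for $q=1,\dots,n$. Since $e^{-C\ell}\le Z\le1$, we get $|\mathrm{lc}(s)|\le\sup(|s|/Z^m)\le e^{Cm\ell}\sup|s|$. ∎

### A.3 Proofs of Lemmas 5.3 and 6.1

We use the following adjoint form of the theorem of Ohsawa and Takegoshi (1987); see Demailly, Hacon and Păun (2013, Section 4).

**Extension theorem.** *Let $Y\subset\mathbb P^M$ be a projective manifold. Let $z$ be a linear form with $|z|\le1$ on $Y$, vanishing transversally along a smooth divisor $D\subset Y$. Let $B$ be a line bundle on $Y$ with a continuous Hermitian metric whose curvature current is at least $\omega$. For every $f\in H^0(D,K_D+B)$, there is $F\in H^0(Y,K_Y+L+B)$ with $F=f\wedge dz$ along $D$ and*

$$\int_Y|F|^2\le C_0\int_D|f|^2,$$

*where $C_0$ is a numerical constant.*

The squared norm of an adjoint section is a measure, so these integrals involve no metric on $Y$. When $D$ is finite, its integral is a sum.

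Give $P=-K_X+cL$ the metric induced by $dV$ and $|\cdot|$. Its curvature is $\mathrm{Ric}(dV)+c\,\omega\ge0$. A section $s\in V_m$ is also a section of $K_X+P+(m-c)L$. Its squared adjoint norm is $|s|^2dV$.

*Proof of Lemma 5.3.* Put $\tau_0=\sigma$. For $q=1,\dots,n$, define $\sigma_q=\tau_{q-1}/z_q^{\beta_q}$ on $X_{q-1}$ and $\tau_q=\sigma_q|_{X_q}$. Both have degree $m_q=pk'-\beta_1-\dots-\beta_q\ge0$. Set

$$k_q=k-c-q-\alpha_1-\dots-\alpha_q.$$

Since $\alpha_q\le\beta_q/p+1$, we have $k_q\ge m_q/p+1$.

By descending induction, we construct $f_q\in H^0(X_q,K_{X_q}+P+k_qL)$ with

$$\int_{X_q}|f_q|^2|\tau_q|^{-2/p}\le C_0^{n-q}\,|\mathrm{lc}(\sigma)|^{-2/p}.\tag{17}$$

Take $f_n$ of norm one at $x_i$ and zero at the other points, which we omit from the sum in (17).

Given $f_q$ and $\kappa>0$, multiply the metric of $P+k_qL$ on $X_{q-1}$ by $(|\sigma_q|^2+\kappa)^{-1/p}$. The function $\log(|\sigma_q|^2+\kappa)$ is $m_q\omega$-plurisubharmonic. Thus the new curvature is at least $(k_q-m_q/p)\omega\ge\omega$, and the extension theorem applies. As $\kappa\to0$, the extensions stay bounded in a finite-dimensional space. By Fatou's lemma, a limit $F$ satisfies

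$$\int_{X_{q-1}}|F|^2|\sigma_q|^{-2/p}\le C_0\int_{X_q}|f_q|^2|\tau_q|^{-2/p}.$$

Put $f_{q-1}=z_q^{\alpha_q}F$. Since $\alpha_q\ge\beta_q/p$ and $|z_q|\le1$, this section satisfies (17).

View $f_0$ as a section $s\in V_k$. By construction, its index is $(\alpha,i)$ and its leading coefficient is $\pm f_n(x_i)\,dz_1\wedge\dots\wedge dz_n$. Lemma 5.1 gives $|\mathrm{lc}(s)|^2\ge e^{-C\ell}$. Finally, $|\sigma|^{2/p}\le e^{k'\varphi}$, so Assumption 1(ii), (2) and (17) give

$$\|s\|_G^2\le N^\Lambda e^{C\Lambda}\int|s|^2e^{-k'\varphi}\,dV\le e^{C\Lambda\ell}\,|\mathrm{lc}(\sigma)|^{-2/p}.$$

Normalizing $s$ proves the lemma. ∎

*Proof of Lemma 6.1.* Choose unit linear forms $z_1,\dots,z_n$ that vanish at $x$ and whose differentials are orthonormal on $T_xX$ for the angular metric. Perturb them slightly among the unit forms vanishing at $x$. By Bertini's theorem, we obtain a smooth transverse flag with $|dz_1\wedge\dots\wedge dz_n|^2\ge c_ne^{-h}dV$ at $x$.

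Put $m'=m-c-n-1$. On the $q$-th member of this flag, use the bundle $P+(m-c-q)L$ with its metric multiplied by $e^{-m'\varphi}$. Its curvature is at least $\omega$. Start from a section whose unweighted norm is one at $x$ and zero at the other points. Extending it $n$ times gives $s\in V_m$ with

$$|s(x)|^2\ge c_ne^{-h},\qquad\int|s|^2e^{-m'\varphi}\,dV\le C_0^n\,e^{-m'\varphi(x)}.$$

By (2) and Assumption 1(ii), $\int|s|^2e^{-m\varphi}\,d\nu\le e^{C\Lambda\ell-m\varphi(x)}$. Rescale $s$ to conclude. ∎

### A.4 Proof of Corollary 2.2

Densities in $L^p$ with $p>1$ have Hölder potentials (Kołodziej, 2008). For any Hölder potential, Dinh, Nguyên and Sibony (2010) give $a,K>0$ such that $\int e^{-au}\,d\nu\le K$ for all $\omega$-plurisubharmonic $u$ with $\sup u=0$. Jensen's inequality gives Assumption 1(i) for all large $\Lambda$.

Take $dV=\omega^n/d$ and $c$ large enough. If $\varphi$ is $\theta$-Hölder, the local weight of $|\cdot|^2e^{-m\varphi}$ oscillates by $O(1)$ on balls of radius comparable to $m^{-1/\theta}$. The submean inequality then gives

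$$\sup|s|^2e^{-m\varphi}\le K'm^{2n/\theta}\int|s|^2e^{-m\varphi}\,dV.$$

Since $N_m\ge m+1$, Assumption 1(ii) holds for large $\Lambda$. Apply Theorem 2.1. ∎

### A.5 Proof of Corollary 2.3

Replace $\mathbb P^M$ by the linear span of $X_t$ if necessary. Take $dV=\nu_t$ and $c=0$, so that Assumption 1(ii) holds.

The uniform Skoda estimate of Li (2024) provides $a,K>0$ such that, for small $t\ne0$,

$$\int_{X_t}e^{-au/|\log|t||}\,d\nu_t\le K$$

for all $\omega$-plurisubharmonic $u$ with $\sup u=0$. Li takes the reference form from a model of the family, after a finite base change. Passing to $\omega$ changes potentials by $O(|\log|t||)$, and so affects only $a$ and $K$. By Jensen's inequality, Assumption 1(i) holds with $\Lambda=O(|\log|t||)$.

The ratio between the maximum and the minimum of $|\Omega_t|^2/\omega^n$ on $X_t$ is a continuous semialgebraic function on $S\setminus\{0\}$. By Łojasiewicz's inequality it is at most $|t|^{-K'}$ near $0$. This ratio bounds $\sup(\nu_t/\omega^n)$, so $h=O(|\log|t||)$. The dimension and the degree are constant in the family, and Theorem 2.1 gives the result. ∎
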